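# A One-Bit Order Estimator for Unknown Noise Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies stable autoregressive exogenous input (ARX) systems whose output is seen only through one fixed, unknown threshold. The noise distribution is unknown and nonparametric, no bounds on the orders are given, and the input may be absent. We show that quantization creates spurious poles only at products of the true poles, and hides no true pole that is not itself such a product. For an open set of systems of full measure, this yields strongly consistent order estimates and the autoregressive coefficients at the almost sure rate $n^{-1/2+o(1)}$. For almost every system with at least one pole, the bits also determine all moments of the noise, up to an unavoidable change of location and scale. They therefore determine the whole model when the noise has an exponential moment. If an input acts on the system, or if a uniform quantizer of any step is used, the orders of every stable system can be estimated consistently.

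## 1 Introduction

Most methods for identification from quantized data, starting with (Wang et al., 2003), assume that the noise distribution is known. When it is not, some other resource takes its place. (Wang et al., 2006) used scaled periodic inputs and a parametrized distribution function. (Csáji and Weyer, 2012) used adjustable thresholds, and (Liu et al., 2025) used Gaussian inputs with Gaussian noise of unknown variance. Recently, (Guo et al., 2026) treated finite impulse response systems with unknown, possibly nonstationary noise of median zero. They obtained the rate $(\log n/n)^{1/3}$ from a known threshold and inputs large enough to cross it. For autoregressions without input, the estimators of (Kedem, 1980; Cros et al., 2020) for binary data and of (Rásonyi, 2016) for rounded data assume a Gaussian process.

With exact outputs, consistent order estimation needs no knowledge of the noise distribution (Hannan and Quinn, 1979; Guo et al., 1989). (Jing, 2025) posed the problem for quantized outputs and proved consistency for a uniform quantizer and standard Gaussian noise. That result requires a small quantization step, known bounds on the orders, and a penalty chosen from an interval that depends on the unknown coefficients.

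We ask whether order estimation remains distribution-free after quantization. With a random input, single-index methods (Stoker, 1986) recover the transfer function up to scale, but they miss the poles that only the noise excites. The hardest case has one threshold and no input, so that only a stationary binary sequence is observed. Its covariances generally satisfy no finite Yule–Walker recursion. We show that they satisfy an infinite recursion, up to a superexponentially small error, whose coefficients depend on the poles alone.

The contributions are the following.

- From one bit per sample, both orders are estimated consistently, and the identifiable coefficients at the rate $n^{-1/2+o(1)}$ (Theorems 3.1–3.3). No knowledge of the threshold, the noise distribution or the size of the orders is used. Apart from stability, the only condition on the poles is that none is a product of two or more poles.
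- For almost every system with a pole, and for every first-order autoregression, the bits determine the noise moments as well (Theorem 3.4). In contrast, a threshold applied to independent data reveals just one value of their distribution function.
- For order estimation, the condition on the poles can be dropped when an input acts or the quantizer is uniform (Theorem 3.5).

To our knowledge, neither the coefficients nor the noise distribution of an autoregression were known to be identifiable from its signs under nonparametric noise.

Several tools come from elsewhere. Expansions of functions of linear processes, including expansions in Appell polynomials, are standard in long-memory theory (Avram and Taqqu, 1987; Ho and Hsing, 1996). The linear term of our expansion is an asymptotic form of the theorem of (Bussgang, 1952). The product (5) is the Fredholm determinant associated with a linear contraction, as in (Ruelle, 1976), and the condition on the poles is Poincaré's nonresonance condition. Section 3.3 uses the average derivative identity of (Stoker, 1986). Selecting the first compact class that fits the data follows (Dembo and Peres, 1994). The last step of Theorem 3.5 is identification at infinity in the sense of (Chamberlain, 1986).

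Below, $C$ and $c$ denote positive constants that may change from line to line. They do not depend on $n$, $k$, $r$ or the variable $Z$. Section 2 gives the model, Section 3 the estimators and the main results, and Section 4 two examples. Section 5 lists what remains open. The lemmas are proved in the appendices.

## 2 Model

The system is
$$A(z)y_t=B(z)u_{t-1}+w_t,\qquad t\ge1,\tag{1}$$
with arbitrary initial values, where $z$ is the backward shift and
$$A(z)=1+a_1z+\dots+a_{p_0}z^{p_0},\qquad B(z)=b_1+\dots+b_{q_0}z^{q_0-1}.$$
The orders $p_0,q_0\ge0$ are unknown, and the last coefficients are nonzero. The case $q_0=0$ means $B=0$. We observe the inputs and the bits
$$x_t=\mathbf 1\{y_t\ge\tau\},\tag{2}$$
where $\tau\in\mathbb R$ is unknown. Any nonconstant monotone quantizer supplies such a bit. For the uniform quantizer
$$s_t=\varepsilon\lfloor y_t/\varepsilon+1/2\rfloor\tag{3}$$
we take $x_t=\mathbf 1\{s_t>0\}$, so that $\tau=\varepsilon/2$.

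**Remark 2.1.** For $\kappa>0$, the output $\tilde\tau+\kappa(y_t-\tau)$ compared with $\tilde\tau$ gives the same bits. It obeys (1) with
$$\tilde A=A,\qquad \tilde B=\kappa B,\qquad \tilde w_t-A(1)\tilde\tau=\kappa\,(w_t-A(1)\tau).\tag{4}$$
So the bits can determine the model at most up to (4).

Write $A(z)=\prod_{i=1}^{p_0}(1-\lambda_iz)$ and call the $\lambda_i$ the *poles* of $A$. For a vector $\alpha$ of $p_0$ nonnegative integers, put $\lambda^\alpha=\prod_i\lambda_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$. When all $|\lambda_i|<1$, define the entire functions
$$G_A(z)=\prod_{|\alpha|\ge2}(1-\lambda^\alpha z),\qquad D_A(z)=A(z)G_A(z)=\sum_{k\ge0}d_k(A)z^k.\tag{5}$$

A pole $\lambda_i$ is *primitive* if $G_A(1/\lambda_i)\ne0$, that is, if it is not a product of two or more poles. We call $A$ *nonresonant* if all its poles are primitive. Repeated poles are allowed.

## 3 Order estimation of ARX systems from one bit

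### 3.1 Assumptions

**Assumption 3.1.** The inputs are i.i.d., uniform on a known interval $[-\delta,\delta]$, and independent of the noise.

**Assumption 3.2.** $|\lambda_i|<1$ for all $i$.

**Assumption 3.3.** The noise is i.i.d., its law has support $\mathbb R$, and for some unknown $\beta\ge1$,
$$|\mathbb Ee^{i\xi w_0}|\le\beta|\xi|^{-1/\beta}\quad(|\xi|\ge1),\qquad \mathbb E|w_0|^r\le e^{\beta r^2}\quad(r=1,2,\dots).\tag{6}$$

**Remark 3.1.** Assumption 3.3 holds for every positive density of bounded variation with an exponential moment. No symmetry or centering is required. The first bound in (6) implies that the noise has no atoms. If no input is applied, all references to $u_t$ below can be deleted.

Fix $\rho\in(0,1)$ larger than every $|\lambda_i|$. Let $1/A(z)=\sum h_jz^j$ and $zB(z)/A(z)=\sum g_jz^j$. Expectations refer to the stationary solution
$$y_t=v_t+y^u_t,\qquad v_t=\sum_{j\ge0}h_jw_{t-j},\qquad y_t^u=\sum_{j\ge1}g_ju_{t-j}.$$
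Let $\mathcal G_0=\sigma(w_t,u_t:t\le0)$. For large $n$ put
$$K=K_n=\lceil\log n/\log\log n\rceil,\qquad \eta_n=n^{-1/2}\log^3n.$$
Thus $C^K=n^{o(1)}$, while $\exp(-cK^{1+1/m})=o(1/n)$ for every fixed $m$.

### 3.2 The estimation of $p_0$

We need three lemmas. The first controls the products (5).

**Lemma 3.1.** Fix an integer $m\ge1$ and $\rho\in(0,1)$.

(i) If $A$ has at most $m$ poles, all of modulus at most $\rho$, then
$$\prod_{|\alpha|\ge1}(1+|\lambda^\alpha z|)\le\exp(Cr^{m+1})\qquad(|z|\le\rho^{-r},\ r\ge1),$$
with $C=C(m,\rho)$. For a fixed degree, $G_A$ and $D_A$ depend continuously on $A$, locally uniformly in $z$.

(ii) If an entire function $\sum e_kz^k$ is bounded by $\exp(Cr^{m+1})$ on $|z|\le\rho^{-r}/2$ for all integers $r\ge2$, then
$$|e_k|\le C'\exp(-ck^{1+1/m}),\tag{7}$$
where $C'$ and $c$ depend only on $C,m,\rho$.

*Proof:* See Appendix A.

Define the Appell polynomials of $y_0$ by the formal identity
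$$\sum_{j\ge0}P_j(y)\,t^j/j!=e^{ty}/\mathbb Ee^{ty_0}.$$
Then $P_j$ is monic and depends only on the first $j$ moments of $y_0$. Moreover $P_j'=jP_{j-1}$ and $\mathbb EP_j(y_0+x)=x^j$.

**Lemma 3.2.** Suppose Assumptions 3.1–3.3 hold and $p_0\ge1$. Then $y_0$ has a smooth positive density $f$. Let $Z$ be $\mathcal G_0$-measurable with $|Z|\le1$.

(i) Let $\varphi(y)=R(y)\mathbf 1\{y\ge\tau\}$ for a fixed polynomial $R$, and let $\Phi(x)=\mathbb E\varphi(y_0+x)$. For integers $r>\deg R$ and $k\ge Cr$,
$$\Big|\mathbb E[Z\varphi(y_k)]-\sum_{j<r}\frac{\Phi^{(j)}(0)}{j!}\,\mathbb E[ZP_j(y_k)]\Big|\le e^{Cr^2}\rho^{rk}.\tag{8}$$

(ii) The sequence $(\mathbb E[ZP_j(y_k)])_{k\ge q_0}$ satisfies the linear recurrence whose characteristic roots are $\lambda^\alpha$, $|\alpha|=j$, counted with multiplicity.

*Proof:* See Appendix B.

For a function $\Psi$ of a window of consecutive observations, let $\hat{\mathbb E}_n\Psi$ be its average over all such windows within times $1,\dots,n$. The observations may include the readings (3).

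**Lemma 3.3.** Suppose Assumptions 3.1–3.3 hold. Let $\mathcal F_n$ be a deterministic family of at most $n$ functions, bounded by 1, of windows of length at most $\log^2n$. Then
$$\max_{\Psi\in\mathcal F_n}|\hat{\mathbb E}_n\Psi-\mathbb E\Psi|=O(n^{-1/2}\log^2n),\quad a.s.$$

*Proof:* See Appendix C.

A *pattern* of length $l$ is the indicator $Z$ of prescribed values of $x_0,\dots,x_{-l+1}$ and prescribed signs of $u_{-1},\dots,u_{-l}$. Put
$$\gamma_Z(k)=\operatorname{Cov}(Z,x_k),\qquad \Gamma_Z(z)=\sum_{k\ge0}\gamma_Z(k)z^k.$$
The next theorem replaces the Yule–Walker equations.

**Theorem 3.1.** Suppose Assumptions 3.1–3.3 hold. For every pattern $Z$, the function $H_Z=D_A\Gamma_Z$ extends to an entire function. Its coefficients satisfy (7) with $m=\max(p_0,1)$, uniformly in $Z$. For every primitive pole $\lambda$, some pattern has $H_Z(1/\lambda)\ne0$.

*Proof:* If $p_0=0$, then $\gamma_Z(k)=0$ for $k>q_0$, which proves the claim. Let $p=p_0\ge1$, and put
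$$W_k=\gamma_Z(k)-f(\tau)\operatorname{Cov}(Z,y_k),\qquad W(z)=\sum_{k\ge0}W_kz^k.$$
The $W_k$ are uniformly bounded.

Fix $r\ge2$ and apply (8) with $R=1$ and with $Z-\mathbb EZ$ in place of $Z$. The term $j=0$ vanishes, and the term $j=1$ is $f(\tau)\operatorname{Cov}(Z,y_k)$. So there is an integer $k_r\in[q_0,Cr]$ such that
$$W_k=t_k+\epsilon_k,\qquad |\epsilon_k|\le e^{Cr^2}\rho^{rk}\qquad(k\ge k_r),$$
where $t_k$ collects the terms $2\le j<r$. In particular $|t_k|\le e^{Cr^2}$.

The polynomial $G_r(z)=\prod_{2\le|\alpha|<r}(1-\lambda^\alpha z)$ has degree at most $r^p$, and the absolute sum of its coefficients is bounded in $r$. By Lemma 3.2(ii),
$$U_r(z)=G_r(z)\sum_{k\ge k_r}t_kz^k$$
is a polynomial of degree less than $k_r+r^p$, with coefficients at most $e^{Cr^2}$. Now
$$G_AW=G_A\sum_{k<k_r}W_kz^k+\frac{G_A}{G_r}\,U_r+G_A\sum_{k\ge k_r}\epsilon_kz^k.$$
Each term is holomorphic in $|z|<\rho^{-r}$. By Lemma 3.1(i), each is at most $\exp(Cr^{p+1})$ on $|z|\le\rho^{-r}/2$. As $r$ is arbitrary, $G_AW$ is entire.

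The pattern $Z$ is independent of $w_k$ for $k\ge1$ and of $u_k$ for $k\ge0$. Hence (1) gives
$$A(z)\sum_{k\ge0}\operatorname{Cov}(Z,y_k)z^k=\operatorname{Cov}(Z,T(z)),$$
where $T$ is the random polynomial
$$T(z)=y_0+\sum_{k\ge1}z^k\Big(\sum_{k<j\le q_0}b_ju_{k-j}-\sum_{k<i\le p}a_iy_{k-i}\Big).$$
Therefore
$$H_Z(z)=f(\tau)G_A(z)\operatorname{Cov}(Z,T(z))+A(z)\,(G_AW)(z).\tag{9}$$
So $H_Z$ is entire, and Lemma 3.1(ii) gives (7).

Let $\lambda$ be primitive. By (9), it remains to find $Z$ with $\operatorname{Cov}(Z,T(1/\lambda))\ne0$. Take $l=\max(p_0,q_0)$ and
$$V=(y_0-\tau,\dots,y_{-l+1}-\tau,u_{-1},\dots,u_{-l}).$$
Up to a constant, $\operatorname{Re}T(1/\lambda)$ is a real linear form $\ell(V)$ whose first coefficient is 1.

The patterns of length $l$ indicate the orthants of $V$. Each orthant has positive probability. Indeed, given the inputs and the earlier noise, $(y_0,\dots,y_{-l+1})$ is an invertible affine image of $(w_0,\dots,w_{-l+1})$, which has full support.

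The form $\ell$ is positive on an open orthant whose signs match its coefficients, and negative on the opposite one. Its two conditional means cannot both equal $\mathbb E\ell(V)$. So one of these two patterns is correlated with $\ell(V)$. ∎

**Corollary 3.1.** Under Assumptions 3.1–3.3, the law of the observations determines the primitive poles and their multiplicities. In particular, it determines $A$ among nonresonant systems.

*Proof:* Let $\Sigma$ be the set of reciprocals of singularities of the functions $\Gamma_Z=H_Z/D_A$. It consists of products of poles and contains every primitive pole. A nonprimitive pole is a product of poles of strictly larger modulus, so every pole is a product of primitive ones. Thus the primitive poles are exactly the elements of $\Sigma$ that are not products of two or more elements of $\Sigma$. The multiplicity of such a pole $\lambda$ is the largest order of a singularity at $1/\lambda$. ∎

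We now define the estimator. From here to the end of Section 3.2, $Z$ ranges over patterns of length at most $K$. Let
$$\hat\gamma_Z(k)=\hat{\mathbb E}_n[Zx_k]-\hat{\mathbb E}_n[Z]\,\hat{\mathbb E}_n[x_0].$$
For a stable real candidate $\tilde A$ with $\tilde A(0)=1$, put
$$e_Z(k;\tilde A)=\sum_{j=0}^kd_j(\tilde A)\hat\gamma_Z(k-j),\qquad \hat H_{Z,\tilde A}(z)=\sum_{k<K}e_Z(k;\tilde A)z^k,$$
and define the residual
$$\sigma_n(\tilde A)=\max_Z\max_{K\le k\le2K}|e_Z(k;\tilde A)|.$$
The criterion $L_n(\tilde A)$ is the least integer $m\ge\max(2,\deg\tilde A)$ such that every pole $\lambda$ of $\tilde A$ satisfies
$$\min\Big\{|\lambda|,\ 1-|\lambda|,\ |G_{\tilde A}(1/\lambda)|,\ \max_Z|\hat H_{Z,\tilde A}(1/\lambda)|\Big\}\ge\frac1m.\tag{10}$$
It is infinite if there is no such $m$. The last entry in (10) requires each proposed pole to be visible in the data. Define
$$\hat A_n\in\operatorname{argmin}\{L_n(\tilde A):\sigma_n(\tilde A)\le\eta_n\},\qquad \hat p_n=\deg\hat A_n.\tag{11}$$
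Ties are broken measurably, and $\hat A_n=1$ if no feasible candidate has a finite criterion.

**Theorem 3.2.** Suppose Assumptions 3.1–3.3 hold and $A$ is nonresonant. Then, almost surely, $\hat p_n=p_0$ for all large $n$, and the coefficient error satisfies
$$\|\hat A_n-A\|\le n^{-1/2+o(1)}.$$

*Proof:* By Lemma 3.3, we may work on an event of probability one on which $\hat\gamma_Z(k)-\gamma_Z(k)=o(\eta_n)$, uniformly in $Z$ and $k\le2K$.

*Step 1: the estimates stay in a compact set.* For $k\le2K$, the number $e_Z(k;A)$ differs from the $k$th coefficient of $H_Z$ by $o(\eta_n)$. By Theorem 3.1, $\sigma_n(A)\le\eta_n$ eventually, and $\hat H_{Z,A}\to H_Z$ locally uniformly. The last assertion of that theorem then gives a fixed $m$ with
$$L_n(\hat A_n)\le L_n(A)\le m$$
for all large $n$.

So $A$ and $\hat A_n$ lie in the set $\mathcal K_m$ of real polynomials with constant term 1, degree at most $m$, and poles in $1/m\le|\lambda|\le1-1/m$. This set is compact, and the degree is locally constant on it.

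*Step 2: an approximate identity.* Write $\hat D=D_{\hat A_n}$ and $\hat H_Z=\hat H_{Z,\hat A_n}$. Consider the entire function
$$\Delta_Z=\hat DH_Z-D_A\hat H_Z.$$
Near zero it equals $D_A(\hat D\Gamma_Z-\hat H_Z)$. By Lemma 3.1, the coefficients of $\hat D$ satisfy (7) uniformly in $n$. Since $\sigma_n(\hat A_n)\le\eta_n$, the coefficients of $\Delta_Z$ up to index $2K$ are $O(\eta_n)$.

For $k>2K$, every term in the $k$th coefficient of $\hat DH_Z$ or $D_A\hat H_Z$ contains a coefficient of $\hat D$, $H_Z$ or $D_A$ of index at least $k/2$. These coefficients of $\Delta_Z$ therefore satisfy (7). Hence
$$\max_Z\sup_{|z|\le2m}|\Delta_Z(z)|=O(\vartheta_n),\qquad \vartheta_n=(2m)^{2K}\eta_n=n^{-1/2+o(1)}.\tag{12}$$

*Step 3: consistency.* Let $\lambda$ be a pole of $A$ of multiplicity $\mu$, and let $\zeta=1/\lambda$. Then $D_A$ has a zero of order exactly $\mu$ at $\zeta$. Choose $Z$ with $H_Z(\zeta)\ne0$. Cauchy's estimates and (12) give $(\hat DH_Z)^{(j)}(\zeta)=O(\vartheta_n)$ for $j<\mu$. By Leibniz's rule,
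$$\hat D^{(j)}(\zeta)=O(\vartheta_n),\qquad 0\le j<\mu.\tag{13}$$
Conversely, if $\hat\lambda$ is a pole of $\hat A_n$, then (10) and (12) give $D_A(1/\hat\lambda)=O(\vartheta_n)$.

Pass to a subsequence with $\hat A_n\to A_*$. By (10), $A_*$ is nonresonant. We have shown that each pole of $A$ is a product of poles of $A_*$, and conversely. Substituting one representation into the other, nonresonance forces every such product to have a single factor. So $A$ and $A_*$ have the same set of poles. By (13), the multiplicity of $\lambda$ in $A_*$ is at least $\mu$.

Suppose it is larger. Take a small closed disc around $\zeta$ containing no other zero of $D_A$. Then $J=D_{A_*}/D_A$ is holomorphic on this disc, and $J(\zeta)=0$. On its boundary,
$$\hat H_Z-JH_Z=\frac{(\hat D-D_{A_*})H_Z-\Delta_Z}{D_A}\longrightarrow0$$
uniformly in $Z$. The maximum principle extends this convergence to the disc. For poles $\hat\lambda\to\lambda$ of $\hat A_n$ we obtain $\max_Z|\hat H_Z(1/\hat\lambda)|\to0$, contradicting (10).

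Thus $A_*=A$. It follows that $\hat A_n\to A$ along the whole sequence, and $\hat p_n=p_0$ eventually.

*Step 4: the rate.* We have $\hat D=\hat A_nG_{\hat A_n}$, where $G_{\hat A_n}\to G_A$ locally uniformly and $G_A(\zeta)\ne0$. So (13) gives
$$(\hat A_n-A)^{(j)}(\zeta)=O(\vartheta_n),\qquad 0\le j<\mu,$$
at every zero $\zeta$ of $A$. Also, $\hat A_n-A$ has degree at most $p_0$ and vanishes at zero. Hermite interpolation with these $p_0+1$ conditions gives $\|\hat A_n-A\|=O(\vartheta_n)$. ∎

**Remark 3.2.** The exponent $1/2$ is the same as for exact outputs with known Gaussian noise.

### 3.3 The estimation of $q_0$

Define
$$\omega=\prod_{j=1}^K\frac32\Big(1-\frac{u_{-j}^2}{\delta^2}\Big),\qquad \hat\theta_j=-\hat{\mathbb E}_n\Big[x_0\frac{\partial\omega}{\partial u_{-j}}\Big]\quad(1\le j\le K).$$
For $j\le K$, let $\hat b_j$ be the coefficient of $z^j$ in $\hat A_n(z)\sum_{i=1}^K\hat\theta_iz^i$. Set
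$$\hat q_n=\max\{j\le K:|\hat b_j|>n^{-1/4}\},\qquad \hat B_n(z)=\sum_{j=1}^{\hat q_n}\hat b_jz^{j-1},$$
with $\max\emptyset=0$.

**Theorem 3.3.** Under the conditions of Theorem 3.2, almost surely $\hat q_n=q_0$ for all large $n$. If $B\ne0$, then
$$\Big\|\frac{\hat B_n}{\|\hat B_n\|}-\frac B{\|B\|}\Big\|\le n^{-1/2+o(1)},\quad a.s.$$

*Proof:* Let $\theta_j=-\mathbb E[x_0\,\partial\omega/\partial u_{-j}]$. The derivatives of $\omega$ are bounded by $C^K$, so Lemma 3.3 gives $\max_j|\hat\theta_j-\theta_j|\le n^{-1/2+o(1)}$. If $B=0$, then $x_0$ is independent of the inputs, all $\theta_j$ vanish, and the claim follows.

Otherwise fix $d$ with $g_d\ne0$, and let $K\ge d$. Since $\mathbb E\omega=1$, we may use $\omega$ as the density of a new probability measure. Under it, the noise and inputs remain independent, and $g_du_{-d}$ has a continuous, compactly supported density $\chi$ that does not depend on $K$.

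Hence $S(t)=\mathbb E[\omega\mathbf 1\{y_0+t\ge\tau\}]$ is continuously differentiable. Its derivative $\kappa_K=S'(0)$ is an average of $\mathbb E\chi(\tau-v_0-t)$ over values $|t|\le\delta\sum|g_j|$. This function of $t$ is continuous, and it is positive because $v_0$ has full support. Therefore $c\le\kappa_K\le C$.

Adding $t$ to $u_{-j}$ adds $g_jt$ to $y_0$. Extend $\omega$ by zero to a Lipschitz function on $\mathbb R^K$, and transfer this shift to $\omega$ by a change of variables. Differentiation at $t=0$ gives $\theta_j=\kappa_Kg_j$.

Since $A(z)\sum g_jz^j=zB(z)$, Theorem 3.2 now yields
$$\max_{j\le K}|\hat b_j-\kappa_Kb_j|\le n^{-1/2+o(1)},$$
where $b_j=0$ for $j>q_0$. Both claims follow. ∎

### 3.4 The identification of the noise distribution

Call $A$ *generic* if $p_0\ge1$, the numbers $\lambda^\alpha$ are pairwise distinct, and $\sum_jh_j^r\ne0$ for every integer $r\ge1$. A generic polynomial is nonresonant.

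**Remark 3.3.** Every stable polynomial of degree one is generic, and so is almost every stable polynomial of each higher degree. Indeed, a relation $\lambda^\alpha=\lambda^{\alpha'}$ with $\alpha\ne\alpha'$ confines the coefficients to a proper algebraic set. Also, $\sum_jh_j^r$ is real analytic on the connected stability region and equals 1 at $A=1$. Nonresonance is moreover an open condition, by Lemma 3.1(i).

For a finite set $T$ of times,
$$\mathbb P(x_t=1,\ t\in T\mid u)=\mathbb P(v_t-\tau\ge-y_t^u,\ t\in T\mid u).\tag{14}$$
As $v_t$ has no atoms, the right side is continuous in the input path $u\in[-\delta,\delta]^{\mathbb Z}$, for the product topology. So if two systems have the same law of $(x_t,u_t)$, their functions (14) agree at *every* input path.

**Theorem 3.4.** Let two systems satisfy Assumptions 3.1–3.3, with $A$ generic and $\tilde A$ nonresonant. Suppose their stationary processes $(x_t,u_t)$ have the same law. Then $\tilde A=A$, and for some $\kappa>0$,
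$$\tilde B=\kappa B,\qquad \mathbb E(\tilde w_0-A(1)\tilde\tau)^r=\kappa^r\,\mathbb E(w_0-A(1)\tau)^r\quad(r\ge1).$$
If $\mathbb Ee^{c|w_0|}<\infty$ for some $c>0$, the two systems are related in law by (4).

*Proof:* Corollary 3.1 gives $\tilde A=A$. Setting $u=0$ in (14) shows that the two input-free bit processes have the same law.

Let $f_v$ be the density of $v_0$. Differentiating (14) with $T=\{0\}$ at $u=0$ shows that $f_v(\tau)g_j$ is the same for both systems. So $\tilde B=\kappa B$ with $\kappa=f_v(\tau)/\tilde f_v(\tilde\tau)$.

In each system, replace the output by $f_v(\tau)(v_t-\tau)$. We may then assume that both systems have
$$B=0,\qquad\tau=0,\qquad f(0)=1,$$
and we must show that their noise moments agree. Call a quantity *common* if it has the same value for both systems. Let $Z$ range over functions of finitely many of $x_0,x_{-1},\dots$.

By Lemma 3.2(ii), $\mathbb E[ZP_j(y_k)]$ is, for all $k\ge0$, a linear combination of the sequences $(\lambda^\alpha)^k$ with $|\alpha|=j$. If a finite exponential sum with distinct bases is $O(\rho^{rk})$, then all its coefficients with bases of modulus above $\rho^r$ vanish. Letting $r$ grow in (8), we obtain the following rule, in which each system may use its own $\varphi$.

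> (R) If $\mathbb E[Z\varphi(y_k)]$ is common for all $k\ge0$, then $\Phi^{(j)}(0)\,\mathbb E[ZP_j(y_k)]$ is common for all $j,k\ge0$.

We prove by induction on $r$ that $\mathbb E[Zy_0^j]$ is common for all $Z$ and all $j\le r$. The case $r=0$ is the hypothesis. Assume the claim for $r$. Taking $Z=1$ shows that the polynomial $P_r$ is common.

First take $\varphi(y)=y^r\mathbf 1\{y\ge0\}$. Then
$$\mathbb E[Z\varphi(y_k)]=\mathbb E[(Zx_k)\,y_k^r]$$
is common, by stationarity and the induction hypothesis. Since $\Phi^{(r+1)}(0)=r!f(0)=r!$, rule (R) shows that
$$\mathbb E[ZP_{r+1}(y_k)]\ \text{ is common for all }Z\text{ and }k\ge0.\tag{15}$$
The two versions of $P_{r+1}$ have the same derivative $(r+1)P_r$. It remains to compare their constant terms.

For this, take $\varphi(y)=P_{r+1}(y)\mathbf 1\{y\ge0\}$ in each system. Then $\mathbb E[Z\varphi(y_k)]=\mathbb E[(Zx_k)P_{r+1}(y_k)]$ is common, by (15) at lag zero and stationarity. Rule (R), with $Z=x_0$, $j=1$ and $k=0$, shows that $\Phi'(0)\operatorname{Cov}(x_0,y_0)$ is common. The covariance is positive, and it is common by the case $r=0$ of (15). Hence
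$$\Phi'(0)=P_{r+1}(0)+(r+1)\,\mathbb E[x_0P_r(y_0)]$$
is common. The last term is common by the induction hypothesis, so $P_{r+1}(0)$ is common too.

Thus $P_{r+1}$ is the same monic polynomial for both systems, and (15) at $k=0$ completes the induction.

All moments of $y_0$ are therefore common. The $r$th cumulant of $y_0$ equals that of $w_0$ times $\sum_jh_j^r\ne0$, so all moments of the noise are common. Finally, a law with an exponential moment is determined by its moments. ∎

**Remark 3.4.** The conclusion fails for $p_0=0$. The observations then depend only on the noise distribution function on the interval $|t-\tau|\le\delta\sum|b_j|$.

### 3.5 The estimation of the orders under resonance

We now allow every stable $A$, in either of two situations:

(a) $B\ne0$, and $(x_t,u_t)$ is observed;

(b) $B$ is arbitrary, and $(s_t,u_t)$ is observed through (3), with any known step $\varepsilon>0$.

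Consider the events that prescribe finitely many sensor readings at times $t\le0$ and place finitely many of these inputs in intervals with rational endpoints. Enumerate their indicators as $\Psi_1,\Psi_2,\dots$, allowing repetitions, so that $\Psi_i$ involves only times in $(-i,0]$.

For $m\ge2$, let $\mathcal M_m$ consist of the models with the following properties.

- $\tilde A\in\mathcal K_m$, the set defined in the proof of Theorem 3.2.
- The noise law satisfies (6) with $\beta=m$. Its support is unrestricted.
- $|\tilde\tau|\le m$ in case (a), and $\tilde\tau=\varepsilon/2$ in case (b).
- $\tilde B$ has order $\tilde q\le m$ and coefficients bounded by $m$.
- If $\tilde q\ge1$, then $|\tilde b_{\tilde q}|\ge1/m$ and $\max_{1\le j\le m}|\operatorname{Cov}(\tilde x_0,u_{-j})|\ge1/m$.

Find the least $m$ for which some model in $\mathcal M_m$ satisfies
$$\max_{i\le K}|\tilde{\mathbb E}\Psi_i-\hat{\mathbb E}_n\Psi_i|\le\eta_n.\tag{16}$$
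Let $(\check p_n,\check q_n)$ be the lexicographically smallest pair of orders among these models, or $(0,0)$ if there is no such $m$.

**Theorem 3.5.** Suppose Assumptions 3.1–3.3 hold. In both cases (a) and (b), almost surely $(\check p_n,\check q_n)=(p_0,q_0)$ for all large $n$.

*Proof:* Give noise laws the weak topology. The laws satisfying (6) with $\beta=m$ form a compact set. On $\mathcal K_m$ the impulse responses decay at a uniform exponential rate. So convergence of models implies weak convergence of finite blocks of $(y_t,u_t)$. The outputs have no atoms, so $\tilde{\mathbb E}\Psi_i$ and $\operatorname{Cov}(\tilde x_0,u_{-j})$ are continuous in the model. Thus the increasing sets $\mathcal M_m$ are compact, and the orders are locally constant on each.

The true model lies in some $\mathcal M_m$. Here we use that, if $g_j\ne0$, then $\mathbb P(x_0=1\mid u_{-j})$ is strictly monotone, so $\operatorname{Cov}(x_0,u_{-j})\ne0$. By Lemma 3.3, the true model satisfies (16) eventually. The selected models therefore remain in one compact set, and each limit point has the true law of observations. It suffices to show that such a limit has the true orders.

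*The case $B\ne0$.* By (14) with $T=\{0\}$, for all input paths,
$$S\Big(\sum g_ju_{-j}\Big)=\tilde S\Big(\sum\tilde g_ju_{-j}\Big),\qquad S(t)=\mathbb P(v_0+t\ge\tau).$$
Here $S$ is strictly increasing and $\tilde S$ is nondecreasing. So $\sum\tilde g_ju_{-j}=0$ implies $\sum g_ju_{-j}=0$, and $g$ is a positive multiple of $\tilde g$. After rescaling the limit model by (4), we may assume $\tilde g=g$.

Take $l\ge1$ at least as large as both degrees. As the inputs vary, $(y_0^u,\dots,y_{-l}^u)$ covers a cube $I^{l+1}$, where $I$ is an open interval around zero. This follows from the triangular dependence on the inputs, with the first nonzero $g_j$ on the diagonal.

Put $V=(v_{-1}-\tau,\dots,v_{-l}-\tau)$. By (14) and inclusion–exclusion, the two models give the same restriction $\nu$ of the law of $V$ to $I^l$. For each $\xi\in I$, they also give the same measure
$$\mathbb P(V\in d\mathbf v,\ v_0-\tau\ge\xi)=S_w(\xi+a^\top\mathbf v)\,\nu(d\mathbf v)$$
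on $I^l$. Here $a=(a_1,\dots,a_l)$ is padded with zeros, and $S_w(t)=\mathbb P(w_0\ge t+A(1)\tau)$.

The true $\nu$ has full support in $I^l$, so continuity gives
$$S_w(\xi+a^\top\mathbf v)=\tilde S_w(\xi+\tilde a^\top\mathbf v)\quad\text{on }I^{l+1}.$$
For small $\mathbf v$, put $\xi=-\tilde a^\top\mathbf v$. Then $S_w((a-\tilde a)^\top\mathbf v)=\tilde S_w(0)=S_w(0)$. Since $S_w$ is strictly decreasing, $\tilde A=A$. Together with $\tilde g=g$, this gives $\tilde q=q_0$.

*The case $B=0$ in (b).* The bits are independent of the inputs, so the definition of $\mathcal M_m$ forces $\tilde B=0$. With $l$ as above, every $\mathbf s\in(\varepsilon\mathbb Z)^l$ is a value of $(s_{-1},\dots,s_{-l})$ of positive probability. Since $|s_t-y_t|\le\varepsilon/2$, (1) gives
$$\big|\mathbb E[s_0\mid(s_{-1},\dots,s_{-l})=\mathbf s]+a^\top\mathbf s\big|\le|\mathbb Ew_0|+\frac\varepsilon2\Big(1+\sum|a_i|\Big).$$
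The limit model obeys the corresponding bound with the same conditional expectation. So $(a-\tilde a)^\top\mathbf s$ is bounded on the lattice, which forces $\tilde A=A$. ∎

## 4 Examples

Both examples concern $y_t=\lambda y_{t-1}+w_t$ with $\tau=0$.

**Spurious poles.** For centered Gaussian noise, the arcsine law gives
$$\operatorname{Cov}(x_0,x_k)=\frac1{2\pi}\arcsin\lambda^k=\frac1{2\pi}\Big(\lambda^k+\frac{\lambda^{3k}}6+\frac{3\lambda^{5k}}{40}+\cdots\Big).$$
Although $p_0=1$, these covariances contain infinitely many modes, and no finite recursion annihilates them. The single function $D_A(z)=\prod_{j\ge1}(1-\lambda^jz)$ cancels all the modes. By Theorem 3.1, the same function works for every threshold and every noise law satisfying Assumption 3.3.

**The role of the noise law.** Let $\lambda=1/4$, and let $w_t$ be uniform on $[-2,-1]\cup[1,2]$. Then $|\lambda y_{t-1}|\le2/3$ in the stationary regime, so $x_t=\mathbf 1\{w_t>0\}$. The bits are fair coin tosses, exactly as for $p_0=0$. Thus the support condition cannot simply be deleted.

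Now mix this noise law with a standard Gaussian law of small weight. Assumption 3.3 holds, so (11) is consistent. As the weight tends to zero, however, each finite block of bits converges in law to fair coin tosses. For a small weight, the Gaussian estimator $\sin(2\pi\hat\gamma_{x_0}(1))$ therefore converges to a number near 0 instead of $1/4$. The same limit shows that no estimator is consistent uniformly over all noise laws satisfying Assumption 3.3.

## 5 Conclusion

One fixed threshold suffices to estimate the orders and poles of almost every stable ARX system without knowledge of the noise distribution, even when no input is applied. For generic systems whose noise has an exponential moment, the change of units (4) is the only ambiguity left by the bits.

Under our assumptions, one case of order estimation remains open: a resonant system with no input, observed through a single threshold. There Corollary 3.1 identifies only the primitive poles. We also do not know whether the factor $n^{o(1)}$ can be removed, and Theorem 3.4 gives no rate for estimating the noise distribution. Finally, the results are asymptotic and the searches (11) and (16) are nonconvex, so an efficient implementation is still needed.

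## Appendix A. Proof of Lemma 3.1

There are at most $r^m$ indices with $|\alpha|<r$, and at most $(j+1)^m$ with $|\alpha|=j$. For $|z|\le\rho^{-r}$, the product in (i) is therefore at most
$$(2\rho^{-r})^{r^m}\exp\Big(\sum_{j\ge r}(j+1)^m\rho^{j-r}\Big)\le\exp(Cr^{m+1}).$$
The same count shows that the products (5) converge uniformly for $|\lambda_i|\le\rho$ and bounded $z$. This gives continuity.

For (ii), Cauchy's estimate gives $|e_k|\le2^k\rho^{rk}\exp(Cr^{m+1})$. For large $k$, choose
$$r=\big\lfloor(k\log(1/\rho)/(2C))^{1/m}\big\rfloor.$$
Then $|e_k|\le2^k\rho^{rk/2}$, which implies (7). The choice $r=2$ covers the remaining $k$. ∎

## Appendix B. Proof of Lemma 3.2

Write $p=p_0$ and $q=q_0$. Let $F$ be the companion matrix of $A$, and let $\mathbf e$ be the first coordinate vector.

Let $\mu_k$ be the value of $y_k$ when $w_t$ and $u_t$ are replaced by zero for $t\ge1$, and let $\xi_k=y_k-\mu_k$. Then $\mu_k$ is $\mathcal G_0$-measurable, and
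$$\xi_k=\sum_{0\le j<k}(h_jw_{k-j}+g_ju_{k-j})$$
is independent of $\mathcal G_0$. Minkowski's inequality and (6) give
$$\mathbb E|\mu_k|^r\le e^{Cr^2}\rho^{rk}\qquad(k\ge0).\tag{B.1}$$

*Smoothness.* We have $(h_j,\dots,h_{j-p+1})^\top=F^j\mathbf e$, with $h_j=0$ for $j<0$, and $F$ is invertible. Hence each of the first $N$ consecutive blocks of $p$ indices contains a $j$ with $|h_j|\ge c^N$.

The first bound in (6) also holds trivially for $0<|\xi|<1$. Apply it to these $N$ terms, with $N=\lceil\beta(r+1)\rceil$. For $k\ge pN$ we obtain
$$|\mathbb Ee^{it\xi_k}|\le e^{Cr^2}|t|^{-r-1}\qquad(|t|\ge1).$$
By Fourier inversion, $\xi_k$ has a density whose derivatives up to order $r-1$ are continuous and bounded by $e^{Cr^2}$.

The same argument shows that $y_0$ and $y_0-w_0$ have smooth bounded densities. Since $w_0$ has full support and is independent of $y_0-w_0$, the density $f$ is positive.

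*Part (i).* Put
$$\varphi_r=\varphi-\sum_{j<r}\frac{\Phi^{(j)}(0)}{j!}P_j,\qquad \psi_k(x)=\mathbb E\varphi_r(\xi_k+x),\qquad \psi(x)=\mathbb E\varphi_r(y_0+x).$$
The left side of (8) is $|\mathbb E[Z\psi_k(\mu_k)]|$.

Since $r>\deg R$, the $r$th distributional derivative of $\varphi_r$ is
$$\sum_{i\le\deg R}R^{(i)}(\tau)\,\delta_\tau^{(r-1-i)},$$
where $\delta_\tau$ is the point mass at $\tau$. So $\psi_k$ has $r$ continuous derivatives, and $|\psi_k^{(r)}|\le M:=e^{Cr^2}$.

Let $\mathcal T\phi(x)=\mathbb E\phi(x+\mu_k)$. Then $\psi=\mathcal T\psi_k$, so $|\psi^{(r)}|\le M$. By the identity $\mathbb EP_j(y_0+x)=x^j$, the function $\psi$ is the Taylor remainder of $\Phi$. Thus $|\psi(x)|\le M|x|^r/r!$.

Now use the identity
$$\psi_k=\sum_{i<r}(\mathrm{Id}-\mathcal T)^i\psi+(\mathrm{Id}-\mathcal T)^r\psi_k.$$
The last term is an average of $r$-fold differences of $\psi_k$, whose steps are independent copies of $\mu_k$. It is bounded by $M(\mathbb E|\mu_k|)^r$.

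Evaluated at $\mu_k$, the $i$th term of the sum expands into $2^i$ averages of $\pm\psi$ at sums of at most $r$ copies of $\mu_k$. Its expected absolute value is at most $2^iMr^r\,\mathbb E|\mu_k|^r/r!$. Since $r^r/r!\le e^r$,
$$\mathbb E|\psi_k(\mu_k)|\le\big(1+(2e)^r\big)M\,\mathbb E|\mu_k|^r.$$
Together with (B.1), this proves (8).

*Part (ii).* For $k>q$ we have $A(z)\mu_k=0$. Thus, for $k\ge q$,
$$\mu_k=\ell_k^\top X,\qquad X=(\mu_q,\dots,\mu_{q-p+1})^\top,\qquad \ell_k=(F^\top)^{k-q}\mathbf e.$$
The factor $\mathbb Ee^{t\xi_k}$ cancels from the generating series of the Appell polynomials. This leaves the formal identity
$$\sum_j\frac{t^j}{j!}\,\mathbb E[ZP_j(y_k)]=\frac{\mathbb E[Z\exp(t\ell_k^\top X)]}{\mathbb E\exp(t\ell_k^\top X)}.$$
Hence $\mathbb E[ZP_j(y_k)]=\Theta(\ell_k)$, where $\Theta$ is a homogeneous polynomial of degree $j$ that does not depend on $k$.

Triangularizing $F$ shows that the operator $\Theta\mapsto\Theta\circ F^\top$ on such polynomials has eigenvalues $\lambda^\alpha$, $|\alpha|=j$. The Cayley–Hamilton theorem gives the recurrence. ∎

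## Appendix C. Proof of Lemma 3.3

Let $N=\lceil\log^2n\rceil$. Let $y_t^{(N)}$ be the stationary series for $y_t$, truncated to lags below $N$. We first replace the actual outputs by $y_t^{(N)}$. If $p_0=0$, they coincide for $t>q_0$ and large $n$.

If $p_0\ge1$, then $y_0$ has a bounded density and a finite mean. Splitting at $|y_0|=\eta^{-1/2}$ shows that, for $0<\eta\le1$, it lies within $\eta$ of a threshold of (2) or (3) with probability at most $C\sqrt\eta$.

The actual and stationary outputs differ by $O(\rho^t)$ almost surely. Taking $\eta=\rho^{t/2}$ and using the Borel–Cantelli lemma, we see that only finitely many readings differ. This changes the averages by $O(1/n)$.

Next, $\mathbb E|y_t-y_t^{(N)}|\le C\rho^N$. Taking $\eta=\rho^{N/2}$ shows that truncation changes a given reading with probability at most $C\rho^{N/4}$. Since $\sum_nn\rho^{N/4}<\infty$, almost surely it changes none of the first $n$ readings for large $n$. It changes each $\mathbb E\Psi$ by $o(1/n)$.

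After truncation, windows whose starting times differ by at least $2N$ depend on disjoint sets of independent variables. Split each average into $2N$ averages of independent terms. By Hoeffding's inequality and a union bound, the probability that some deviation exceeds $n^{-1/2}\log^2n$ is at most $4Nn\exp(-c\log^2n)$. This is summable, and the Borel–Cantelli lemma finishes the proof. ∎
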